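# A Note on the Number of Cochrane–Orcutt Iterations Needed for Wald Tests in Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many Cochrane–Orcutt rounds a Wald test needs in a regression system with VAR($p$) errors. If a condition number $\nu_T$ of the errors is $o(T^q)$, then $q$ rounds suffice, and this exponent is sharp for every $q$. In fixed dimension with $\nu_T=O(T^\gamma)$, the worst case requires $\gamma/2+O(1)$ rounds. The fully iterated test is valid uniformly over all non-explosive VARs. Throughout, restrictions involving the intercepts require that no root lie within $O(1/T)$ of one.

## 1 Introduction

Tests on systems of regressions, such as the zero-intercept test of Gibbons et al. (1989), depend on an estimate of the error covariance. Building on Nagakura (2024), Moriya and Noda (2025) fit a VAR to the OLS residuals and construct Wald tests from the resulting Cochrane–Orcutt (CO) and Prais–Winsten (PW) estimators. These estimators stop after one round. For a fixed stationary VAR, further rounds change nothing to first order. In a system, however, a combination of current and lagged errors can have far less variance than the individual errors, even when every root is far from the unit circle. The OLS error can then swamp the combination to which GLS gives the most weight. How many rounds are needed to remove it?

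Earlier studies of iteration mostly hold the parameters fixed. Oberhofer and Kmenta (1974) relate iterated GLS to maximum likelihood, and Dufour et al. (1980) exhibit multiple CO solutions. Robinson (1988) and Carroll et al. (1988) describe higher-order effects of the number of iterations. Jain and Tewari (2015) prove geometric convergence with serially independent errors. Moriya and Noda (2026) weaken exogeneity and add a bootstrap, again for a fixed stationary VAR.

Other work allows persistent errors. Choi et al. (2008) study feasible GLS in one equation with a unit-root error. Preinerstorfer and Pötscher (2016) show that intercept tests can have size one when a root approaches one. Holberg and Ditlevsen (2023) extend the uniform autoregressive theory of Mikusheva (2007) to VARs. They bound the conditioning of the innovation covariance and of the eigenvectors, and they exclude seasonal unit roots and Jordan blocks near the unit circle. To our knowledge, the number of rounds needed for a valid test has not been determined.

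In this note, we determine it without these restrictions. From any starting value, each round reduces the error by a factor $O_p(T^{-1/2})$ until GLS accuracy is reached. All but a bounded number of rounds reduce it by $O_p(T^{-1})$. Both rates are attained. If one round too few is used, a true null can be rejected with probability arbitrarily close to one, although the roots stay fixed inside the unit circle. This happens to the tests of Moriya and Noda (2025) with only two equations.

Section 2 gives the model and the sufficient conditions. Section 3 shows that they are sharp, and Section 4 concludes. Proofs are in the Appendix.

## 2 Model and Test

### 2.1 The Model

Let
$$
Y_t=\alpha_0+B_0x_t+e_t,\qquad t=1,\dots,T,
$$
where $Y_t\in\mathbb R^N$, $x_t\in\mathbb R^m$, and $B_0$ belongs to a known linear space $\mathcal B$ of $N\times m$ matrices. This covers both equation-specific regressors and common factors. The vector $\kappa_0$ collects $\alpha_0$ and the free coordinates of $B_0$.

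For a known $p\ge1$, the errors satisfy
$$
A(L)e_t=\varepsilon_t,\quad t>p,\qquad A(L)=\sum_{j=0}^pA_jL^j=I-\sum_{j=1}^p\Phi_jL^j .
$$
Put $V_t=(e_{t-1}',\dots,e_{t-p}')'$. Then $V_{t+1}=FV_t+J\varepsilon_t$, where $F$ is the companion matrix and $J=(I,0,\dots,0)'$. We call the eigenvalues of $F$ the roots.

**Assumption 1.** Every root satisfies $|\lambda|\le1$.

**Assumption 2.** The vectors $V_{p+1},\varepsilon_{p+1},\dots,\varepsilon_T$ are independent. The innovations have mean zero and covariance $\Omega\succ0$, and $\mathbb E\|\Omega^{-1/2}\varepsilon_t\|^4\le c_0$.

**Assumption 3.** The process $x_t$ is independent of the errors. It is strictly stationary and ergodic, with finite variance and absolutely summable autocovariances. The vector $w_t=(x_t',\dots,x_{t-p}')'$ has a nonsingular covariance matrix.

Only $N,p,m,c_0$ and the law of the regressors are fixed. Everything else, including the initial values, may vary arbitrarily with $T$. Our limits hold along all such sequences and are therefore uniform.

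With $\|\cdot\|$ the Frobenius norm, define
$$
\delta_T=\min_{\text{roots }\lambda}|1-\lambda|,\qquad
\nu_T=\Big(\sum_{j=0}^p\|\Omega^{-1/2}A_j\|^2\Big)\Big(\frac1T\sum_{t=1}^T\mathbb E\|e_t\|^2\Big).
$$
For stationary errors, $\nu_T$ is the average trace of the spectral density multiplied by the average trace of its inverse. We measure slope errors in the GLS norm
$$
|D|^2=\sum_{j=0}^p\|\Omega^{-1/2}A_jD\|^2 .
$$

### 2.2 The Iterated Cochrane–Orcutt Estimator

One round starts from $B\in\mathcal B$ and has two steps.

1. Regress $Y_t-Bx_t$ on a constant and its $p$ lags. Let $\hat A(L)$ be the fitted lag polynomial and $\hat\Omega$ the residual covariance, with divisor $T-p$.
2. Minimize $\sum_{t>p}\|\hat\Omega^{-1/2}\hat A(L)(Y_t-\alpha-\tilde Bx_t)\|^2$ over $\alpha$ and $\tilde B\in\mathcal B$.

In computing slopes we treat $c=\hat A(1)\alpha$ as free, so $\hat A(1)$ need not be invertible. One round from OLS is the CO estimator of Nagakura (2024) used by Moriya and Noda (2025), apart from the constant in the first step.

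**Theorem 1.** *Under Assumptions 1–3, there are an integer $q_0=q_0(N,p,m)$ and random variables $K_T=O_p(1)$ such that the following holds with probability tending to one. For every starting value $B^{(0)}\in\mathcal B$ and every $j$, the $j$th iterate exists and*
$$
|B^{(j)}-B_0|\le K_T\left[\frac1{\sqrt T}+\min\left\{\Big(\frac{K_T}{\sqrt T}\Big)^{j},\Big(\frac{K_T}{T}\Big)^{j-q_0}\right\}|B^{(0)}-B_0|\right].
$$
*The iteration has exactly one fixed point and converges to it from every starting value.*

**Proof.** See the Appendix.

### 2.3 Wald Tests

Let $\hat\kappa^{(q)}$ be the estimate after $q$ rounds from OLS, with $q=\infty$ denoting the fixed point. Let $\hat M_Z$ be the weighted cross-product matrix of the regressors in the last GLS step. For $H_0:R\kappa_0=\mathbf r$, where $R$ has fixed full row rank $r$, put
$$
\mathcal W^{(q)}=(R\hat\kappa^{(q)}-\mathbf r)'[R\hat M_Z^{-1}R']^{-1}(R\hat\kappa^{(q)}-\mathbf r).
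$$
Restrictions on slopes alone, and the hypothesis $\alpha_0=0$, are tested in the parametrization $(c,B)$. This gives the same statistic when $\hat A(1)$ is invertible. Let $\mathcal W^{GLS}$ be the infeasible statistic that uses the true $A$ and $\Omega$.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $q=\infty$, or that $q$ is fixed and*
$$
\nu_T=o\big(T^{\max\{q,\;2q-2q_0-1\}}\big).\tag{1}
$$
*If the restrictions involve the intercepts, suppose also that $T\delta_T\to\infty$. Then, whether or not $H_0$ holds,*
$$
(\mathcal W^{(q)})^{1/2}=(1+o_p(1))(\mathcal W^{GLS})^{1/2}+o_p(1).
$$
*Under $H_0$, $\mathcal W^{(q)}\overset d\to\chi^2_r$.*

**Proof.** See the Appendix.

Thus the fully iterated slope test has the size and local power of the GLS test for every non-explosive VAR. The intercept test also tolerates seasonal unit roots of any multiplicity. If the $\Phi_j$ and $\Omega^{-1}$ are bounded and $\max_t\mathbb E\|e_t\|^2=O(T)$, as for cointegrated I(1) errors, then (1) holds with two rounds.

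The first $p$ observations can be restored at the end. By a PW round we mean a round that also uses them, weighted by the inverse of their joint stationary covariance under the fitted VAR. For $p=1$ this is the weighting of Moriya and Noda (2025). For $p\ge2$ their formula omits covariances between lags.

**Corollary 1.** *In addition to the conditions of Theorem 2, let the errors be covariance stationary, with $T(1-\rho_T)\to\infty$ for the spectral radius $\rho_T$ of $F$. Then a PW round applied after the $q$ CO rounds exists with probability tending to one, and its Wald statistic satisfies the conclusions of Theorem 2.*

## 3 Sharpness of the Conditions

### 3.1 Designs

Let all $\zeta_{it}$ and all coordinates of $x_t$ be independent standard normal variables. Let $\zeta_t^*$ be an independent stationary Gaussian AR(1) process with variance one and coefficient $\phi\in(0,1)$. Fix $q\ge1$ and set $\alpha_0=0$.

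**Design A (one regressor per equation).** Take $N=m=q+1$ and $p=1$, and let $\mathcal B$ be the diagonal matrices. For an orthogonal matrix $O=(o_0,\dots,o_q)$ with no zero entry, put
$$
e_t=\sum_{i=0}^{q-1}T^{(q-i)/2}o_i\zeta_{it}+o_q\zeta_t^* .
$$

**Design B (fixed dimension).** Take any $N\ge2$ and $p\ge1$, with a single regressor that enters only the first equation. Put
$$
e_{2t}=T^{q-1/2}\zeta_{2t},\qquad e_{1t}=e_{2t}+\zeta_t^*,\qquad e_{it}=\zeta_{it}\quad(i\ge3).
$$

**Design C (a common factor).** Take $q=1$ and $N=p=2$, with one regressor entering both equations freely. Put
$$
e_{2t}=T^{1/2}\zeta_{2t},\qquad e_{1t}=e_{2,t-1}+\zeta_t^* .
$$

Each design is a stationary VAR($p$) whose only nonzero root is $\phi$. The order of $\nu_T$ is $T^q$ in A, $T^{2q-1}$ in B, and $T$ in C.

### 3.2 Results

**Theorem 3.** *Consider the test of $\alpha_0=0$ in any of the three designs. For every critical value $z$ and every $\epsilon>0$, there is a fixed $\phi<1$ such that*
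$$
\liminf_{T\to\infty}\mathbb P(\mathcal W^{(q)}>z)\ge1-\epsilon .
$$
*The same holds for the statistics $\mathcal W^{CO}$ and $\mathcal W^{PW}$ of Moriya and Noda (2025) in Design A with $q=1$, and for their $\mathcal W^{CO}$ in Design C.*

**Proof.** See the Appendix.

This is consistent with their pointwise theorems, because the errors vary with $T$. Theorems 2 and 3 together give the number of rounds.

**Corollary 2.** *Fix $\gamma\ge0$. Call $q$ sufficient if the statistic $\mathcal W^{(q)}$ for $\alpha_0=0$ has a $\chi^2_N$ null limit whenever Assumptions 1–3 hold, $T\delta_T\to\infty$ and $\nu_T=O(T^\gamma)$. The least $q$ that is sufficient in all dimensions is exactly $\lfloor\gamma\rfloor+1$. For fixed $N\ge2$ and $p,m\ge1$, the least sufficient $q$ satisfies*
$$
\frac{\gamma+1}2<q\le\frac{\gamma+3}2+q_0 .
$$

The condition $T\delta_T\to\infty$ cannot be replaced by any fixed lower bound.

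**Theorem 4.** *For each odd positive integer $j$, there is a sequence of stationary Gaussian models with $N=1$, $p=2$, $\mathcal B=\{0\}$ and $T\delta_T\to j\pi$ in which, for every $q\le\infty$, the null limit of the intercept statistic is $\chi_1^2/\{1-8/(j\pi)^2\}$.*

**Proof.** See the Appendix.

## 4 Conclusion

The number of Cochrane–Orcutt rounds that a Wald test needs is governed by the conditioning of the whole error process, which the roots do not control. No fixed number is uniformly adequate, even for two equations. Iterating to convergence removes every condition on $\nu_T$. The results assume strictly exogenous regressors, fixed dimensions and a known lag order, and the constant $q_0$ has not been optimized.

## Appendix

Put $n=T-p$. Bars denote means over $t=p+1,\dots,T$, and $\langle a,b\rangle$ is the centered sample covariance matrix over that range. Constants $C$ depend only on the quantities held fixed. Inequalities between random quantities hold with probability tending to one.

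A round is equivariant under shifts of the parameters and invertible linear transformations of $Y_t$. Centering $x_t$ only reparametrizes the intercept. We may therefore take $\Omega=I$, $\kappa_0=0$ and $\mathbb Ex_t=0$ in A.1–A.4.

### A.1 Bounds for non-explosive VARs

Lemma 1 is a Turán-type inequality; Chen et al. (2016) use a similar averaging argument for sums of exponentials. Lemma 2 uses the block small-ball method of Simchowitz et al. (2018).

**Lemma 1.** *Let $F$ be a complex $d\times d$ matrix with spectral radius at most one. For any vectors $a,b$, put $g_t=a'F^tb$ and $G_n=\sum_{t=0}^{n-1}|g_t|^2$. With $C$ depending only on $d$:*

*(i) $|g_n|^2\le CG_n/n$ and $G_n\le(2n/\ell)^CG_\ell$ for $d\le\ell\le n$.*

*(ii) If all eigenvalues satisfy $|1-\lambda|\ge\delta>0$, then $|\sum_{t<n}g_t|^2\le CG_n/\delta$. For $n\ge C/\delta$, also $|a'(I-F)^{-1}b|^2\le CG_n/\delta$.*

**Proof.** (i) For $1\le s\le n/d$, the Cayley–Hamilton theorem for $F^s$ gives $g_n=\sum_{j=1}^dc_jg_{n-js}$ with $|c_j|\le2^d$. Square and average over $s$. The second bound follows from $G_{k+1}\le(1+C/k)G_k$.

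(ii) For each eigenvalue $\lambda$, the average of $\lambda^s$ over $1\le s\le\lceil4/\delta\rceil$ has modulus at most $1/2$. Hence some $s_\lambda$ in this range has $|1-\lambda^{s_\lambda}|\ge1/2$. Counting multiplicities, put
$$
Q(z)=\prod_\lambda\frac{z^{s_\lambda}-\lambda^{s_\lambda}}{1-\lambda^{s_\lambda}} .
$$
Then $Q(F)=0$ and $Q(1)=1$. The degree is $k\le C/\delta$, and the absolute coefficients sum to at most $4^d$. For $n\ge2k$, the polynomials
$$
\frac{1-Q(z)}{1-z},\qquad \sum_{t<n}z^t-Q(z)\sum_{t<n-k}z^t
$$
have degree below $n$ and at most $2k$ nonzero coefficients, all bounded. At $F$ they equal $(I-F)^{-1}$ and $\sum_{t<n}F^t$. Apply Cauchy–Schwarz. For $n<2k$, apply it directly to $\sum_{t<n}g_t$. ∎

**Lemma 2.** *Put $S_V=\langle V,V\rangle$ and $\Gamma_t=\sum_{j<t}F^jJJ'F'^j$. Then $S_V\succ0$, and:*

*(a) $S_V^{-1/2}\langle V,\varepsilon\rangle=O_p(T^{-1/2})$.*

*(b) $S_V^{-1/2}(V_{T+1}-\bar V)=O_p(1)$.*

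*(c) If $T\delta_T\to\infty$, then $\Gamma_n\preceq O_p(1)S_V$, and both $S_V^{-1/2}\sqrt n\,\bar V$ and $S_V^{-1/2}(I-F)^{-1}J$ are $O_p(\delta_T^{-1/2})$.*

**Proof.** Condition on $V_{p+1}$; no bound below depends on its value. The vector $\xi_t=(1,V_{p+1+t}')'$ has dimension $d=Np+1$ and transition matrix $\operatorname{diag}(1,F)$. Write $\xi_t=\mu_t+z_t$, where $\mu_t$ is its mean and $\operatorname{Var}z_t=\Gamma_t^*=\operatorname{diag}(0,\Gamma_t)$. Put
$$
G=\sum_{t<n}\xi_t\xi_t',\qquad H=\sum_{t<n}\mu_t\mu_t'+n\Gamma_n^*\succ0 .
$$
We first show that $H\preceq O_p(1)G$.

Fix an integer $k\ge2$ and a vector $a$ with $a'Ha=1$. Put $\tau=na'\Gamma^*_na$ and $\ell=\lfloor n/2k\rfloor$. Form $k$ consecutive blocks of length $2\ell$, and let $Z_b$ be the sum of $(a'\xi_t)^2$ over the second half of block $b$. Given the history at the start of that block, Lemma 1(i) yields
$$
\mathbb E_bZ_b\ge\ell a'\Gamma_\ell^*a\ge k^{-C}\tau .
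$$
Conditionally, $a'\xi_t$ is a constant plus independent centered terms of bounded kurtosis. Its fourth moment is therefore at most $C$ times its squared second moment. Minkowski's inequality gives $\mathbb E_bZ_b^2\le C(\mathbb E_bZ_b)^2$. Applying the Paley–Zygmund inequality block by block,
$$
\mathbb P(a'Ga<k^{-C}\tau/2)\le e^{-k/C}.
$$

By Markov's inequality, the event $\mathcal E=\{\sum_{t<n} z_tz_t'\preceq kn\Gamma_n^*\}$ has probability at least $1-d/k$. On $\mathcal E$ we have $G\preceq2kH$. If also $\tau\le1/(4k)$, then
$$
(a'Ga)^{1/2}\ge\sqrt{1-\tau}-\sqrt{k\tau}\ge1/4 .
$$
So, for a suitable $C_0$ and every such $a$, $\mathbb P(\mathcal E,\ a'Ga<k^{-C_0})\le e^{-k/C}$.

The $H$-unit sphere has a net of mesh $(k^{-C_0}/8k)^{1/2}$ with at most $k^C$ points. A union bound and $G\preceq 2kH$ give $G\succeq k^{-C_0}H/4$ with probability at least $1-d/k-k^Ce^{-k/C}$. Since $k$ is arbitrary, $H\preceq O_p(1)G$.

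For (a), $\mathbb E\|H^{-1/2}\sum_{t<n}\xi_t\varepsilon_{p+1+t}'\|^2\le Nd$. Hence the projection of the innovations on the span of $(1,V_t)$ has squared length $O_p(1)$.

For (b), Lemma 1(i) gives $\mathbb E\xi_n\xi_n'\preceq CH/n$, and
$$
n\xi_n'G^{-1}\xi_n=1+\|S_V^{-1/2}(V_{T+1}-\bar V)\|^2 .
$$

For (c), let $G_V,H_V$ be the $V$-blocks of $G,H$. Apply Lemma 1(ii) to the mean of $n\bar V$ and to the coefficient of each innovation in it. This gives $\mathbb E(n^2\bar V\bar V')\preceq CH_V/\delta_T$, so $n^2\bar V'G_V^{-1}\bar V=O_p(1/\delta_T)$. Consequently
$$
nS_V=G_V-n\bar V\bar V'\succeq(1-o_p(1))G_V .
$$
The claims about $\bar V$ and $\Gamma_n$ follow. The last claim follows from the second bound in Lemma 1(ii). ∎

### A.2 The structure of one round

Put $V_t^+=(e_t',V_t')'$ and $w_t^-=(x_{t-1}',\dots,x_{t-p}')'$. For an input $D\in\mathcal B$, write
$$
u_t=e_t-Dx_t,\qquad U_t=V_t-(I_p\otimes D)w_t^-,\qquad U_t^+=(u_t',U_t')'.
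$$
Let $S=S(D)=\langle U,U\rangle$ and $S^+(D)=\langle U^+,U^+\rangle$. The fitted companion matrix is $\hat F=F+J\Pi$, where $\Pi=\langle A(L)u,U\rangle S^{-1}$. Write $P(L)=\sum_jP_jL^j=\hat\Omega^{-1/2}\hat A(L)$.

Lemma 2(a) and $\langle\varepsilon,\varepsilon\rangle\to_pI$ imply $\langle V^+,V^+\rangle\succ0$. Conditioning on the errors and using the summable autocovariances of $x_t$ gives
$$
\langle V^+,V^+\rangle^{-1/2}\langle V^+,w\rangle=O_p(T^{-1/2}).\tag{A1}
$$
The matrix $\langle w,w\rangle$ has a nonsingular limit, so all sample canonical correlations between $V^+$ and $w$ are $O_p(T^{-1/2})$. Therefore, simultaneously for all $D$, we have $S^+(D)\succ0$ and
$$
S\succeq\tfrac12S_V+C^{-1}(I_p\otimes D)(I_p\otimes D)'.\tag{A2}
$$

Put $f=(U_{p+1}-\bar U)/\sqrt n$ and $l=(U_{T+1}-\bar U)/\sqrt n$. By (A2) and Lemma 2(b), $S^{-1/2}l=O_p(T^{-1/2})$ uniformly in $D$. The sample covariance of $U_{t+1}$ is $\hat FS\hat F'+J\hat\Omega J'$. It is at most the second moment about $\bar U$, which equals $S+ll'-ff'$. Thus
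$$
\hat FS\hat F'+J\hat\Omega J'+ff'\preceq S+ll'\preceq2S.\tag{A3}
$$

Let $\mathcal C=(J,\hat FJ,\dots,\hat F^{p-1}J)(I_p\otimes\hat\Omega^{1/2})$. Its inverse is block upper triangular and Toeplitz, with first block row $(P_0,\dots,P_{p-1})$. Iterating (A3) gives $S\succeq2^{-p}\mathcal C\mathcal C'$. Hence, for all $D,E\in\mathcal B$,
$$
2^{-p}\|S^{-1/2}(I_p\otimes E)\|^2\le\|\mathcal C^{-1}(I_p\otimes E)\|^2\le p\sum_j\|P_jE\|^2.\tag{A4}
$$
Since $\sum_j\|(\hat A_j-A_j)E\|^2=\|\Pi(I_p\otimes E)\|^2$, it follows that, uniformly in $E$,
$$
\Pi S^{1/2}\to_p0\ \text{ and }\ \hat\Omega\to_pI
\quad\Longrightarrow\quad\sum_j\|(P_j-A_j)E\|^2=o_p(1)|E|^2.\tag{A5}
$$

We now standardize the problem. Let $Q_1,Q_2$ be the residual covariance matrices from regressing $V^+$ and $V$ on $(1,w)$, and write $S_w=\langle w,w\rangle$. Define
$$
\begin{aligned}
\Lambda(D)&=\operatorname{diag}\big(Q_1^{-1/2}(I_{p+1}\otimes D)S_w^{1/2},\ Q_2^{-1/2}[0,\ I_p\otimes D]S_w^{1/2}\big),\\
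\Theta&=\operatorname{diag}\big(Q_1^{-1/2}\langle V^+,w\rangle S_w^{-1/2},\ Q_2^{-1/2}\langle V,w\rangle S_w^{-1/2}\big),\\
M_D&=\Lambda(D)-\Theta,\qquad\Sigma_D=I+M_DM_D' .
\end{aligned}
$$
By (A1), $\Theta=O_p(T^{-1/2})$. The two blocks of $\Sigma_D$ are $Q_1^{-1/2}S^+(D)Q_1^{-1/2}$ and $Q_2^{-1/2}S(D)Q_2^{-1/2}$. Let $I_\pm=\operatorname{diag}(I,-I)$ conform to these blocks.

The partitioned inverse formula gives
$$
(P_0,\dots,P_p)'(P_0,\dots,P_p)=S^+(D)^{-1}-\operatorname{diag}(0,S(D)^{-1}).\tag{A6}
$$
After concentrating out the intercept, the GLS step therefore minimizes $\operatorname{tr}(I_\pm\Sigma_D^{-1}\Sigma_E)$ over $E\in\mathcal B$. Put
$$
[E,\tilde E]_D=\operatorname{tr}\{\Lambda(E)'I_\pm\Sigma_D^{-1}\Lambda(\tilde E)\},\qquad h_D(E)=\|\Sigma_D^{-1/2}\Lambda(E)\| .
$$
The output $\Psi(D)$ of the round solves
$$
[E,\Psi(D)]_D=\operatorname{tr}\{\Lambda(E)'I_\pm\Sigma_D^{-1}\Theta\}\qquad\text{for all }E\in\mathcal B.\tag{A7}
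$$

**Lemma 3.** *Simultaneously for all $D,E\in\mathcal B$,*
$$
C^{-1}h_D(E)^2\le[E,E]_D\le h_D(E)^2,\qquad C^{-1}|E|\le\|\Lambda(E)\|\le C|E| .
$$

**Proof.** By (A6), $[E,E]_D=\operatorname{tr}\langle P(L)Ex,P(L)Ex\rangle$, which is within constant factors of $\sum_j\|P_jE\|^2$. The difference $h_D(E)^2-[E,E]_D$ is twice the nonnegative contribution of the second block, and (A4) bounds it by $C\sum_j\|P_jE\|^2$. This proves the first claim.

For the second, take $D=0$. Then $\Sigma_0\to_pI$, and (A5) applies by Lemma 2(a). ∎

### A.3 Proof of Theorem 1

*The first rate and uniqueness.* By Lemma 3, (A7) has a unique solution. Taking $E=\Psi(D)$ gives $h_D(\Psi(D))\le C\|\Theta\|$. So there is a positive $\eta=O_p(T^{-1/2})$ with
$$
h_D(\Psi(D))+\|\Theta\|\le\eta\qquad\text{for all }D.
$$
We work on the event that $\eta$ is below a small constant.

Let $D_{j+1}=\Psi(D_j)$, and abbreviate the subscript $D_j$ to $j$. Then
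$$
M_{j+1}M_{j+1}'\preceq\eta^2\Sigma_j.\tag{A8}
$$
In particular, $a_j=\|M_j\|_{\rm op}$ satisfies $a_{j+1}\le\eta(1+a_j)$. Every orbit thus enters the ball $\{\|\Lambda(D)\|\le1\}$, and $\Psi$ maps this ball into itself.

On the ball, the form on the left of (A7) is uniformly positive definite and Lipschitz in $D$. The functional on the right has norm and Lipschitz constant at most $C\eta$. Hence $\Psi$ is a contraction there, which proves uniqueness and global convergence.

*A three-term inequality.* The second rate uses a growth dichotomy in the spirit of the three-annulus lemma of Simon (1985).

Let $d=N(2p+1)$, and let $\sigma_{ij}^2$, $i\le d$, be the ordered eigenvalues of $M_jM_j'$. By (A8), $\sigma_{i,j+1}^2\le\eta^2(1+\sigma_{ij}^2)$. Call $\sigma_{ij}$ *large* if it is at least $1/\eta$, and *small* if it is at most $2\eta$. A value that is not large is small two steps later and remains small.

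Call $j$ *regular* if, for each $i$, the values $\sigma_{ij}$ and $\sigma_{i,j+1}$ are both large or both small. At most $3d$ indices are not regular.

For $E\in\mathcal B$, put
$$
c_j(E)=\|\Sigma_j^{-1}\Lambda(E)\|,\qquad s_j(E)=\|M_j'\Sigma_j^{-1}\Lambda(E)\|,
$$
so that $h_j^2=c_j^2+s_j^2$. We claim that, for regular $j$,
$$
s_j\le C\eta h_{j+1},\qquad c_{j+1}\le C(h_j+\eta h_{j+1}).\tag{A9}
$$
The first inequality follows from (A8), since
$$
M_j'\Sigma_j^{-1}\Sigma_{j+1}\Sigma_j^{-1}M_j\preceq M_j'\Sigma_j^{-2}M_j+\eta^2I\preceq5\eta^2I .
$$

For the second, let $\mathcal S_j$ be the span of the eigenvectors of $M_jM_j'$ with small $\sigma_{ij}$. Let $\mathcal P$ be the orthogonal projection on $\mathcal S_{j+1}$. For a unit vector $v\in\mathcal S_j$,
$$
\|v'\Lambda(E)\|\le2h_j,\qquad \|M_{j+1}'v\|\le2\eta .
$$
Therefore $v_\perp=v-\mathcal Pv$ satisfies $\|v_\perp\|\le2\eta^2$ and $\|\Sigma_{j+1}^{1/2}v_\perp\|\le3\eta$. It follows that
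$$
\|(\mathcal Pv)'\Lambda(E)\|\le2h_j+3\eta h_{j+1}.
$$
The two spaces have equal dimension and $\|\mathcal Pv\|\ge1/2$, so $\|\mathcal P\Lambda(E)\|\le C(h_j+\eta h_{j+1})$. Since $c_{j+1}\le\|\mathcal P\Lambda(E)\|+\eta h_{j+1}$, (A9) follows.

If $j-1$ and $j$ are regular, (A9) gives $h_j\le C_1(h_{j-1}+\eta h_{j+1})$. For small $\eta$, this implies
$$
h_j(E)\ge2C_1h_{j-1}(E)\quad\Longrightarrow\quad h_{j+1}(E)\ge\frac{h_j(E)}{2C_1\eta}\ge2C_1h_j(E).\tag{A10}
$$

*The second rate.* Diagonalize the quadratic form $h_j^2$ relative to $h_{j-1}^2$ on $\mathcal B$. Let $\mathcal B_j^+$ be spanned by the eigenvectors with eigenvalue at least $4C_1^2$, and $\mathcal B_j^-$ by the others. Put $k_j=\dim\mathcal B_j^+$.

By (A10), $k_{j+1}\ge k_j$ whenever $j-1$ and $j$ are regular. As $0\le k_j\le Nm$, the number of changes in $k_j$ is bounded in terms of $N,p,m$. Call $j\ge2$ *good* if $j-2,j-1,j$ are regular and $k_{j-1}=k_{j+1}$. All but at most $q_0(N,p,m)$ indices are good.

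Fix a good $j$. By (A9) and (A10),
$$
c_j\le C\eta h_j\ \text{ on }\mathcal B_{j-1}^+,\qquad s_j\le C\eta h_j\ \text{ on }\mathcal B_{j+1}^- .
$$
Since $h_j^2=c_j^2+s_j^2$, these subspaces intersect trivially. By their dimensions, they are complementary.

Take $E^+$ in the first and $E^-$ in the second. The blockwise identity $\Sigma_j^{-1}=\Sigma_j^{-2}+\Sigma_j^{-1}M_jM_j'\Sigma_j^{-1}$ bounds the absolute values of both $[E^+,E^-]_j$ and their $h_j$-inner product by
$$
c_j(E^+)c_j(E^-)+s_j(E^+)s_j(E^-)\le C\eta\,h_j(E^+)h_j(E^-).
$$
Now decompose $D_{j+1}=E^++E^-$. Near-orthogonality gives $h_j(E^-)\le2\eta$. Using $E=E^+$ in (A7),
$$
C^{-1}h_j(E^+)^2\le\eta\,c_j(E^+)+|[E^+,E^-]_j|\le C\eta^2h_j(E^+).
$$
Hence $s_j(D_{j+1})\le h_j(E^+)+s_j(E^-)\le C\eta^2$. The identity $I=\Sigma_j^{-1}+M_jM_j'\Sigma_j^{-1}$, applied to $\Lambda(D_{j+1})$, yields
$$
a_{j+1}\le2\eta+C\eta^2a_j .
$$
Use this inequality at good indices and $a_{j+1}\le\eta(1+a_j)$ at the others. Lemma 3 converts the result to the norm $|\cdot|$. ∎

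### A.4 Proofs of Theorem 2 and Corollary 1

In the original coordinates, condition on the errors and argue as for (A1). The OLS slope error satisfies $\|D_0\|^2=O_p(T^{-2}\sum_t\|e_t\|^2)$, so $|D_0|^2=O_p(\nu_T/T)$. By Theorem 1 and (1), the input $D$ of the last round satisfies $|D|\to_p0$. For $q=\infty$ this needs no condition on $\nu_T$.

*Slopes.* By (A2), Lemma 2(a) and $\langle w,\varepsilon\rangle=O_p(T^{-1/2})$, we have $S^{-1/2}\langle U,\varepsilon\rangle=O_p(T^{-1/2})$. Since $A(L)u=\varepsilon-A(L)Dx$,
$$
\|\Pi S^{1/2}\|\le O_p(T^{-1/2})+C|D|,\qquad\hat\Omega\to_pI.\tag{A11}
$$
Thus (A5) applies. The filtered error is $P(L)e=\hat\Omega^{-1/2}(\varepsilon-\Pi V)$. By (A1), (A2) and (A11),
$$
\langle P(L)e,w\rangle=\langle\varepsilon,w\rangle+o_p(T^{-1/2}).\tag{A12}
$$

*Intercepts.* Suppose $T\delta_T\to\infty$. We show that $\Pi y\to_p0$ in two cases: $y=(I-F)^{-1}Jv$ for a unit vector $v$, and $y=\sqrt n\,\bar U$.

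In both cases, Lemma 2(c) and (A2) give $S^{-1/2}y=O_p(\delta_T^{-1/2})$. Moreover,
$$
y+\theta l=\hat Fy+J(v-\Pi y)+\theta f .
$$
Here $\theta=0$ in the first case. In the second, $\theta=1$ and $v=\sqrt n\,\overline{A(L)u}=O_p(1)$, as is seen by averaging the recursion for $U_t$.

Put $a=S^{-1}y$ and $\tilde v=\hat\Omega^{-1/2}(v-\Pi y)$. Define
$$
\mathcal M=(\hat FS^{1/2},\ J\hat\Omega^{1/2},\ f),\qquad z=(a'S^{1/2},\ \tilde v',\ \theta)'.
$$
Then $\mathcal Mz=y+\theta l$, and $\mathcal M\mathcal M'\preceq S+ll'$ by (A3). Expanding the square gives
$$
\|z-\mathcal M'a\|^2\le\|\tilde v\|^2+(\theta-a'l)^2 .
$$
Since $a'l=O_p((T\delta_T)^{-1/2})$, we obtain
$$
\|S^{1/2}(I-\hat F')a\|+\|\hat\Omega^{1/2}J'a\|\le O_p(1)(1+\|\Pi y\|).
$$
The same bound holds for $\|\mathcal C'a\|$, because $\hat F'^ja=a-\sum_{i<j}\hat F'^i(I-\hat F')a$ and $\mathcal C\mathcal C'\preceq2^pS$. By (A4) and (A5),
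$$
\|(I_p\otimes D)'a\|\le O_p(1)\,|D|\,(1+\|\Pi y\|).
$$

Finally,
$$
\Pi y=\langle\varepsilon,U\rangle a-\langle A(L)Dx,V\rangle a+\langle A(L)Dx,w^-\rangle(I_p\otimes D)'a .
$$
The first two terms are $O_p((T\delta_T)^{-1/2})$, and the third is $o_p(1)(1+\|\Pi y\|)$. Hence $\Pi y\to_p0$.

Now $\hat A(1)A(1)^{-1}=I-\Pi(I-F)^{-1}J$. Also $\Pi(I_p\otimes D)\to_p0$ by (A2) and (A11), so $\sqrt n\,\Pi\bar V\to_p0$. Therefore
$$
P(1)A(1)^{-1}\to_pI,\qquad\overline{P(L)e}=\bar\varepsilon+o_p(T^{-1/2}).\tag{A13}
$$

*The Wald statistic.* Measure a parameter direction $(\alpha,E)$ by $(\|A(1)\alpha\|^2+|E|^2)^{1/2}$. In this norm, the GLS information matrix divided by $n$ is bounded above and below. By (A5), (A12) and (A13), its feasible counterpart differs by $o_p(1)$, and the average scores differ by $o_p(T^{-1/2})$. This proves the comparison with $\mathcal W^{GLS}$ for every $R$. For restrictions on slopes alone, concentrating out $c$ leaves centered moments, and only (A5) and (A12) are needed.

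Conditionally on the regressors, Lyapunov's theorem gives
$$
n^{-1/2}\sum_{t>p}\varepsilon_t\otimes(1,w_t')'\overset d\to\mathcal N\big(0,\ I_N\otimes\operatorname{diag}(1,\operatorname{Var}w_t)\big),
$$
because $\max_t\|w_t\|^2/n\to0$ almost surely. Under $H_0$, $\mathcal W^{GLS}$ is, up to $o_p(1)$, the squared length of a deterministic rank-$r$ orthogonal projection of the standardized vector. Such projections form a compact set, so the limit is $\chi^2_r$. ∎

*Proof of Corollary 1.* The input of the PW round has $|D|=O_p(T^{-1/2})$. By (A11), (A2) and Lemma 2(c), $\Pi\Gamma_n^{1/2}=O_p(T^{-1/2})$. Applying Lemma 1(ii) to $zF$ gives
$$
\sup_{|z|\le1}\|\hat A(z)A(z)^{-1}-I\|=\sup_{|z|\le1}\|z\Pi(I-zF)^{-1}J\|=O_p\big(\{T(1-\rho_T)\}^{-1/2}\big).
$$
So the fitted VAR is stable, and its spectral density lies between $1\pm o_p(1)$ times the true one. The same is then true of its state covariance relative to $\Gamma=\operatorname{Var}V_t\succeq\Gamma_n$.

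The added whitened errors are therefore $O_p(1)$. By Lemma 1(ii) and the argument for (A4), the added whitened regressors in direction $(\alpha,E)$ have norm $O_p(\delta_T^{-1/2}\|A(1)\alpha\|+|E|)$. Since $T\delta_T\to\infty$, they are negligible in both the information matrix and the score. ∎

### A.5 Proof of Theorem 3

We first find the limit of the input to the last round in each design.

*Design A.* Put $\sigma_i=T^{(q-i)/2}$ and $g_{ij}=\sqrt T\langle x_i,\zeta_j\rangle$ for $j<q$. The $g_{ij}$ converge jointly to independent standard normal variables. Let $\Delta_j=D_{j-1}/\sigma_j$. OLS gives $\Delta_1=\operatorname{diag}((o_0)_ig_{i0})+o_p(1)$.

Suppose that $1\le j<q$, and that the diagonal of $\Delta_j$ has a limit with a density, determined by the limits of the $g_{ik}$ with $k<j$. Transform the data by $\mathcal T_j=\operatorname{diag}(1/\max\{\sigma_i,\sigma_j\})_{i=0}^q\,O'$, and put $O_j=(o_j,\dots,o_q)$. Up to terms with vanishing coefficients, the transformed residual is
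$$
\big(\zeta_{0t},\dots,\zeta_{j-1,t},\ O_j'(o_j\zeta_{jt}-\Delta_jx_t)\big).
$$
The fitted VAR coefficient therefore tends to zero. The fitted covariance is $\operatorname{diag}(I_j,\Xi)+o_p(1)$, where $\Xi=O_j'(o_jo_j'+\Delta_j^2)O_j$.

To the same accuracy, the transformed error is $(\zeta_{0t},\dots,\zeta_{jt},0,\dots,0)$, and the regressor in direction $\sigma_jE$ is $(0,O_j'Ex_t)$. With $W=O_j\Xi^{-1}O_j'$, the normal equations give
$$
\Delta_{j+1}=\operatorname{diag}\big((Wo_j)_i\,g_{ij}/W_{ii}\big)+o_p(1).
$$
Each $W_{ii}$ is positive. Each $(Wo_j)_i$ is a rational function of $\Delta_j$ that equals $(o_j)_i/2\ne0$ at $\Delta_j=I$, so it is almost surely nonzero in the limit. Thus the limit of $\Delta_{j+1}$ again has a density.

By induction, this holds for $\Delta_q$, and its limit law does not depend on $\phi$. After transformation by $\mathcal T_q$, the last residual coordinate in round $q$ is $v_t=\zeta_t^*-o_q'\Delta_qx_t$. The other coordinates are asymptotically independent white noises.

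*Design B.* Replace $(Y_1,Y_2)$ by $(Y_1-Y_2,\ T^{1/2-q}Y_2)$. This leaves the slope unchanged and turns the error into $(\zeta^*,\zeta^\circ)$, where $\zeta^\circ=(\zeta_2,\dots,\zeta_N)$. The original OLS slope error is $d_0=T^{q-1}(g+o_p(1))$, with $g=\sqrt T\langle x,\zeta_2\rangle$.

For an input $d$ with $|d|\ge\sqrt T$, let $(b(L),P^\circ(L))$ be the whitening filter fitted to $(x-\zeta^*/d,\ \zeta^\circ)$, where $b$ is its first column. Rescaling the first coordinate gives
$$
\Psi(d)=\frac{\operatorname{tr}\langle bx,b\zeta^*\rangle-d\operatorname{tr}\langle bx,P^\circ\zeta^\circ\rangle}{\operatorname{tr}\langle bx,bx\rangle}.
$$
Uniformly in such $d$, the stacked covariance of these rescaled residuals is $S^+=I+O_p(T^{-1/2})$. Thus $(S^+)^{-1}=2I-S^++O_p(T^{-1})$, and likewise for the lag block. Substitution in (A6) gives
$$
-T\operatorname{tr}\langle bx,P^\circ\zeta^\circ\rangle=Q_T+o_p(1),
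$$
where $Q_T$ is $T$ times the sum of squared sample cross-covariances of $x$ and $\zeta^\circ$ at lags $-p,\dots,p$. Hence
$$
\Psi(d)=d\,\{Q_T+o_p(1)\}/T+O_p(T^{-1/2}).
$$

The pair $(g,Q_T)$ converges jointly, with standard normal and $\chi^2_{(N-1)(2p+1)}$ marginals. By induction, $d_{q-1}=gQ_T^{q-1}+o_p(1)$. Its limit is almost surely nonzero and does not depend on $\phi$. The first residual coordinate in round $q$ is $v_t=\zeta^*_t-d_{q-1}x_t$.

*Design C.* The two OLS slope errors $(d_1,d_2)$ converge to independent standard normal variables. Put
$$
v_t=u_{1t}-u_{2,t-1}=\zeta_t^*-d_1x_t+d_2x_{t-1}.
$$
The first VAR equation is equivalent to regressing $v_t$ on a constant, $v_{t-1}$ and $T^{-1/2}(u_{2,t-1},u_{2,t-2},u_{1,t-2})$. The last three regressors are asymptotically the first three lags of $\zeta_2$, so their coefficients tend to zero.

*The last round.* In every design, one fitted equation thus approaches the population autoregression of $v_t$, of order $p$ in A and B and of order one in C. The series $v_t$ is $\zeta_t^*$ plus a finite moving average of the regressors. Its coefficient vector $d$ has a limit law that is free of $\phi$ and has no mass at zero.

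Let $\psi(\phi,d)$ be the squared value at one of the population autoregressive polynomial, divided by its residual variance. For $d\ne0$, the Toeplitz covariance matrices of $v_t$ are positive definite, even at $\phi=1$. Their Yule–Walker polynomials are therefore stable. So $\psi$ is continuous and positive on $[0,1]\times\{d\ne0\}$.

Since $\bar w=O_p(T^{-1/2})$, the constant is asymptotically orthogonal to all filtered regressors. By (A1), the estimated slope error contributes $O_p(T^{-1})$ to the whitened intercept. Hence
$$
(\mathcal W^{(q)})^{1/2}=(1+o_p(1))\big\|\sqrt n\,\overline{P(L)e}\big\|+o_p(1).
$$
Using $c'\hat\Omega^{-1}c\ge c_i^2/\hat\Omega_{ii}$ for the equation of $v_t$,
$$
\mathcal W^{(q)}\ge\psi(\phi,d)\,n(\bar\zeta^*)^2+o_p(1),\qquad n(\bar\zeta^*)^2\overset d\to\frac{1+\phi}{1-\phi}\chi_1^2 .
$$
Choose a compact annulus, excluding zero, whose interior contains $d$ with limiting probability at least $1-\epsilon/2$. On it, $\psi$ is bounded below uniformly in $\phi$. Taking $\phi$ close enough to one proves the claim.

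For the statistics of Moriya and Noda (2025), the OLS residuals have mean zero. Omitting the constant from their VAR therefore changes the normalized moments above by $o_p(1)$, and the same argument applies. In Design A with $q=1$, the limiting fitted VAR is stable. After transformation by $\mathcal T_1$, the additional PW rows are $O_p(1)$, while the other rows give information of order $T$ in every direction. The limit is unchanged. ∎

### A.6 Proof of Theorem 4

Take roots $\rho e^{\pm i\omega}$ with $\omega=j\pi/n$, and standard normal innovations. There are no slopes, so all rounds coincide. Under the null, the statistic is $n\hat c^2/\hat\Omega$, where $\hat c$ is the intercept in the regression of $\varepsilon_t$ on $(1,e_{t-1},e_{t-2})$.

Fix $T$ and let $\rho\uparrow1$. The standardized error path converges in distribution to a nonzero sinusoid of frequency $\omega$. The span of its two lags therefore converges in probability to the span of $\cos\omega t$ and $\sin\omega t$. Choose $\rho_T\in(1-T^{-2},1)$ so that the law of the statistic is within Lévy distance $1/T$ of its law with these fixed regressors. Then $T\delta_T\to j\pi$.

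With the fixed regressors, $\hat\Omega\to_p1$ and $\sqrt n\,\hat c\sim\mathcal N(0,(1-R_T^2)^{-1})$. Here $R_T^2$ is the uncentered coefficient of determination from regressing the constant on the two sinusoids. Finally,
$$
R_T^2\to2\Big(\int_0^1\sin(j\pi s)\,ds\Big)^2=\frac8{(j\pi)^2}.\qquad∎
$$
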